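# A Worst-Case Fifth-Root Law for Total Removal Effects with Positive Baselines

Claude

*Autonomous unpublished manuscript*

## Abstract

In point process attribution, the total removal effect credits touchpoints for both their direct and their indirect influence on a conversion. The existing error bound for this score depends on the scored path through an unspecified constant. We determine the worst-case dependence on the number $m$ of events. If no single touch adds more than $B$ times the baseline intensity, an error of $\delta$ in the logarithms of the parameters moves the score by at most $27\delta(Bm)^{1/5}$.

We then consider bounded-degree models with $p$ event types, a known kernel, Poisson advertising, and baselines and nonzero coefficients bounded above and away from zero. From $n$ training paths, all scores can be estimated simultaneously with error $O(\min\{1,m^{1/5}\sqrt{\log p/n}\})$. For one constructed kernel, this is the minimax rate when $p\ge12$ and $m\ge C\log^2p$. For the box, exponential and half-Gaussian kernels, it is optimal up to the factor $\sqrt{\log p}$ when $m$ is large and $p\ge m^{3/5}$. Allowing baselines to vanish raises the worst-case exponent to $1/3$.

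## 1 Introduction

Path-level attribution divides the credit for a conversion among the touchpoints that preceded it. Tao et al. (2023) proposed two scores based on a graphical point process. The direct removal effect (DRE) is the share of the conversion intensity supplied by a set of touchpoints. The total removal effect (TRE) also counts the later customer actions that would disappear with them. It is computed by passing credit backward along the path, so the same estimated coefficient may be used many times.

How much error can this repeated use create? Theorem 5 of Tao et al. (2023) gives the high-dimensional rate $\sqrt{\log p/n}$ for the TRE, with an unspecified constant depending on the path and the removal set. Adding the errors step by step gives a factor $m$. We ask how far this factor can be reduced, by any analysis and any estimator.

### 1.1 Related Literature

Three lines of work are relevant.

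- **Ancestry and estimation in Hawkes processes.** The branching representation is due to Hawkes and Oakes (1974). Zhang et al. (2018) compute root-source probabilities by a recursion like the one in Section 2.2, and Kornberg and Xu (2026) use parent probabilities to assign credit. Linkerhägner et al. (2026) show that an observation time of order $\log p$ is necessary and sufficient to recover sparse, weakly interacting networks. We know of no earlier lower bound for ancestry scores in terms of the path length.

- **Perturbation of Markov chains.** O'Cinneide (1993) bounds the effect of entrywise relative errors on a stationary distribution by a factor linear in the number of states. Thiede et al. (2015) give sharp entrywise bounds for a given chain. Our chains are acyclic and are killed by the baseline, which permits much smaller uniform bounds.

- **Cube-root phenomena.** Paterson et al. (2009) prove that $m$ blocks can overhang a table by only $O(m^{1/3})$. They compare the variance of a distribution with the mean distance between two independent draws from it. Our cube-root bound adapts their argument, and we claim no novelty for that exponent. Amplifying a small bias by counting is standard in the coin problem; see Braverman et al. (2021), where a threshold at $1/3$ also appears.

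### 1.2 Our Approach

We write the TRE as a hitting probability of a chain that moves from an event to its parent. Its sensitivity is controlled by the expected total variation of a bounded martingale. With a positive baseline, the chain survives many steps only if it usually has many possible parents. It must then skip many events, and during these skips two independent copies tend to meet at nearby martingale values. A bounded martingale allows few such meetings. This tension produces the exponent $1/5$.

For the lower bounds, we embed a random walk with about $K$ levels and $K^2$ steps in a customer path. Each position is represented by about $K^2$ events so that the walk survives the baseline. Thus about $K^5$ events amplify a parameter error by a factor of order $K$.

### 1.3 Our Contributions

First, we bound the amplification of relative errors by a constant times $\min\{m^{1/3},(Bm)^{1/5}\}$ for every kernel and graph (Theorem 1). An example attains this order whenever it exceeds an absolute constant (Section 5.4).

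Second, for the sparse classes of Section 4, we give an estimator whose guarantee holds simultaneously over paths and removal sets (Theorem 2).

Third, we prove lower bounds for all estimators (Theorem 3). For a constructed kernel, they match Theorem 2 when $p\ge12$ and $m\ge C\log^2p$, and the power of $m$ is already needed for one path with twelve event types. For the usual kernels, they match up to $\sqrt{\log p}$ when there are sufficiently many types.

Section 2 sets up the model, and Section 3 studies stability. Sections 4 and 5 give the statistical upper and lower bounds. Section 6 concludes.

## 2 Graphical Point Process Model

This section recalls the framework of Tao et al. (2023) and restates their scores in terms of a Markov chain.

### 2.1 Intensities and Removal Effects

Types $1,\dots,q$ are customer-initiated, type $1$ being conversion. Types $q+1,\dots,p$ are firm-initiated. Let $N_k$ count the events of type $k$. For $e\le q$, the conditional intensity is
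$$
\lambda_e(t)=\mu_e+\sum_{k=1}^p\alpha_{ke}X_k(t),\qquad X_k(t)=\int_0^t\psi(t-u)\,dN_k(u).
$$
All parameters are nonnegative. The kernel $\psi$ is left-continuous, vanishes on $(-\infty,0]$, integrates to one, and satisfies $0\le\psi\le\bar\psi$. Sections 2 and 3 hold unchanged if each pair of types has its own kernel.

We put $X_0=1$, $\theta_e=(\mu_e,\alpha_{1e},\dots,\alpha_{pe})^\top$ and $\theta=(\theta_e)_{e\le q}$. The Granger causality graph has an edge $k\to e$ when $\alpha_{ke}>0$.

Let $D=\{(t_i,e_i)\}_{i=1}^m$ be a path with $t_1<\dots<t_m$ and $e_m=1$. For a customer-initiated event $i$, define the weights
$$
W_{i0}=\mu_{e_i},\qquad W_{ij}=\alpha_{e_je_i}\psi(t_i-t_j)\quad(1\le j<i).
$$
Their sum is the intensity at event $i$. We call $D$ *feasible* if all these sums are positive, and then set $P_{ij}=W_{ij}/\sum_{j'}W_{ij'}$.

**Definition 1** (Removal effects; Tao et al. 2023). For $R\subseteq\{1,\dots,m-1\}$, let
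$$
\mathrm{DRE}_\theta(R\mid D)=\sum_{j\in R}P_{mj}.
$$
Start from $R^\diamond=R$ and visit the customer-initiated events $i<m$ outside $R$ in increasing order. Add $i$ to $R^\diamond$ with probability $\sum_{j\in R^\diamond,\,j<i}P_{ij}$, the fraction of its intensity already removed. Then
$$
\mathrm{TRE}_\theta(R\mid D)=\mathbb E\,\mathrm{DRE}_\theta(R^\diamond\mid D).
$$

### 2.2 The Ancestral Chain

Consider a chain on $\{0,\dots,m\}$ started at $m$. State $0$, the states in $R$, and the firm-initiated events are absorbing. From any other state $i$, it moves to $j<i$ with probability $P_{ij}$.

Let $y_i$ be the probability of ending in $R$ from state $i$. It equals $1$ on $R$, equals $0$ on the other absorbing states, and otherwise satisfies $y_i=\sum_jP_{ij}y_j$. Taking expectations in Definition 1 shows that $\mathbb P(i\in R^\diamond)$ obeys the same recursion for $i<m$. Hence
$$
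\mathrm{TRE}_\theta(R\mid D)=y_m .
$$

Let $\pi_i$ be the probability of visiting $i$. Below, sums over $i$ run over nonabsorbing states. The value of $y$ along the chain is a martingale in $[0,1]$, and state $0$ is entered at most once. Therefore
$$
\sum_{i,j}\pi_iP_{ij}(y_j-y_i)^2\le\tfrac14,\qquad \sum_i\pi_iP_{i0}\le1. \tag{1}
$$

## 3 Stability of the Removal Effects

In this section we bound the change in each score under a relative change of the parameters.

**Theorem 1.** *Let $\theta$ and $\theta'$ have the same zero entries, and suppose the logarithms of corresponding nonzero entries differ by at most $\delta$. For every feasible path $D$ with $m$ events and every removal set $R$, the following hold.*

*(i) $|\mathrm{DRE}_\theta-\mathrm{DRE}_{\theta'}|\le\delta/2$.*

*(ii) $|\mathrm{TRE}_\theta-\mathrm{TRE}_{\theta'}|\le\delta m^{1/3}/2$.*

*(iii) If $B>0$ and both parameters satisfy $\alpha_{ke}\bar\psi\le B\mu_e$ for all $k,e$, then*
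$$
|\mathrm{TRE}_\theta-\mathrm{TRE}_{\theta'}|\le27\,\delta\,(Bm)^{1/5}.
$$

### 3.1 Reduction to a Martingale

Interpolate the nonzero parameters geometrically. The weights become $W_{ij}\exp(uh_{ij})$ for $0\le u\le1$, where $|h_{ij}|\le\delta$. The condition in (iii) is preserved along the interpolation.

The derivative of $P_{ij}$ in $u$ is $P_{ij}(h_{ij}-\sum_{j'}P_{ij'}h_{ij'})$. Differentiating the recursion for $y$ and unrolling it gives
$$
\Big|\frac{dy_m}{du}\Big|=\Big|\sum_{i,j}\pi_iP_{ij}h_{ij}(y_j-y_i)\Big|\le\delta V,\qquad V:=\sum_{i,j}\pi_iP_{ij}|y_j-y_i|.
$$
It suffices to bound $V$ for each $u$. The DRE corresponds to making every state below $m$ absorbing. In that case $V=2y_m(1-y_m)\le1/2$, which proves (i).

For the other parts, run two independent copies of the chain in rounds $i=m,m-1,\dots,1$. In round $i$, the first copy moves if it is at the nonabsorbing state $i$. The second copy then does the same.

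Let $Z$ be the difference of their $y$-values, updated after each half-round. It is a martingale started at zero, and
$$
\mathbb E|Z_{\rm end}|=2y_m(1-y_m)\le\tfrac12. \tag{2}
$$

### 3.2 Arbitrary Baselines

*Proof of Theorem 1(ii).* We follow the idea of Paterson et al. (2009). Put $\sigma_i=\sum_jP_{ij}|y_j-y_i|$. With probability $\pi_i^2$, both copies are at $i$ when round $i$ begins. The next move then raises $|Z|$ from zero to $\sigma_i$ on average.

Since $|Z|$ is a submartingale, (2) gives $\sum_i\pi_i^2\sigma_i\le1/2$. Jensen's inequality and (1) give $\sum_i\pi_i\sigma_i^2\le1/4$. By Hölder's inequality,
$$
V=\sum_i(\pi_i^2\sigma_i)^{1/3}(\pi_i\sigma_i^2)^{1/3}\le(m/8)^{1/3}.\qquad\square
$$

### 3.3 Positive Baselines

Now suppose $P_{ij}\le BP_{i0}$ for $j\ge1$, as the condition in (iii) implies. Call a move $i\to j$ an *$\varepsilon$-step* if $\varepsilon<y_j-y_i\le2\varepsilon$. Such a move has $j\ge1$. Let $\nu_\varepsilon$ be the expected number of $\varepsilon$-steps.

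**Lemma 1.** *For every $\varepsilon>0$, we have $\nu_\varepsilon\le4(Bm/\varepsilon)^{1/3}$.*

*Proof.* Fix an integer $w\ge1$. Group the states $j\ge1$ into bins according to $\lfloor y_j/\varepsilon\rfloor$. List each bin in increasing order of index. Cut the list into consecutive blocks of size $w$, of which only the last may be incomplete.

An $\varepsilon$-step $i\to j$ is *long* if the block $Q$ containing $j$ is complete and $\max Q<i$. Otherwise it is *short*.

*Short steps.* Fix $i$. The targets of $\varepsilon$-steps from $i$ lie in at most two bins. In each bin, the states below $i$ form an initial segment of the list. All but at most $w-1$ of them belong to complete blocks inside that segment. By (1), the expected number of short steps is at most
$$
2(w-1)B\sum_i\pi_iP_{i0}\le2B(w-1).
$$

*Long steps.* For a complete block $Q$, let $r_Q$ be the probability of entering it by a long step. This can happen only once, because afterward the chain stays at or below $\max Q$. The expected number of long steps is therefore $\sum_Qr_Q$. We claim that
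$$
\sum_Qr_Q^2\le3/\varepsilon. \tag{3}
$$

Let $\phi(z)=z^2$ for $|z|\le3\varepsilon$, and $\phi(z)=6\varepsilon|z|-9\varepsilon^2$ otherwise. This function is convex and differentiable. Charge a move of $Z$ from $z$ to $z'$ the nonnegative amount
$$
\phi(z')-\phi(z)-\phi'(z)(z'-z).
$$
The martingale property shows that the expected total charge is $\mathbb E\phi(Z_{\rm end})$. As $\phi(z)\le6\varepsilon|z|$, this is at most $3\varepsilon$ by (2).

With probability $r_Q^2$, both copies enter $Q$ by long steps. Let $i\to j$ be the later of these two moves, and let $j'$ be the target of the earlier one. Since $i>\max Q\ge j'$, round $j'$ has not yet begun, so the other copy is still at $j'$.

We have $|y_j-y_{j'}|<\varepsilon$ and $|y_i-y_{j'}|<3\varepsilon$. Both endpoints of this move of $Z$ thus lie in $[-3\varepsilon,3\varepsilon]$, and its charge is $(y_j-y_i)^2>\varepsilon^2$. Different blocks give different moves. Hence $\varepsilon^2\sum_Qr_Q^2\le3\varepsilon$, proving (3).

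There are at most $m/w$ complete blocks. By the Cauchy–Schwarz inequality,
$$
\nu_\varepsilon\le2B(w-1)+\sqrt{3m/(w\varepsilon)}.
$$
Taking $w=\lceil(m/(B^2\varepsilon))^{1/3}\rceil$ gives $\nu_\varepsilon\le(2+\sqrt3)(Bm/\varepsilon)^{1/3}$. $\square$

*Proof of Theorem 1(iii).* The upward and downward moves of a martingale contribute equally to $V$. Also, (1) gives $\nu_\varepsilon\le1/(4\varepsilon^2)$. Summing over $\varepsilon=2^{-1},2^{-2},\dots$, we obtain
$$
V\le\sum_\varepsilon4\varepsilon\nu_\varepsilon\le\sum_\varepsilon\min\{\varepsilon^{-1},\,16(Bm)^{1/3}\varepsilon^{2/3}\}.
$$
Split the sum at $\varepsilon_0=(Bm)^{-1/5}/8$. The two geometric series give
$$
V\le\frac2{\varepsilon_0}+\frac{16(Bm)^{1/3}\varepsilon_0^{2/3}}{1-2^{-2/3}}\le27(Bm)^{1/5}.\qquad\square
$$

## 4 Estimation

We now turn Theorem 1 into a statistical guarantee. Fix a kernel with $\Psi:=\int_0^{1/2}\int_0^t\psi(u)\,du\,dt>0$, an integer $s\ge6$, and a number $0<a\le\min\{1/8,\Psi\}$. Positive constants $c,C$ depend only on $\psi,s,a$ and may change between occurrences.

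**Assumption 1** (Sampling). We observe $n$ independent paths on $[0,1]$, each starting with an empty history. The firm-initiated types are independent Poisson processes of rate one. The kernel and $q$ are known, and $1\le q<p$ is arbitrary.

**Assumption 2** (Sparsity and separation). All in-degrees and out-degrees are at most $s$. Every nonzero entry of $\theta$ lies in $[a,1]$, and $\mathbb EN_k(1/2)\ge a$ for every type $k$.

**Assumption 3** (Positive baselines). For every $e\le q$, $\mu_e\ge a$.

These conditions replace the bounded-input and irrepresentability conditions of Tao et al. (2023). Assumption 1 is in force from now on. Let $\Theta_0$ be the class satisfying Assumption 2, and let $\Theta_+$ be its subclass satisfying Assumption 3. We treat the two cases
$$
(\Theta,\gamma)=(\Theta_+,1/5)\qquad\text{and}\qquad(\Theta,\gamma)=(\Theta_0,1/3)
$$
together. The minimax risk is
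$$
\mathcal R_{n,p,m}(\Theta)=\inf_{\widehat{\mathrm{TRE}}}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\sup_{D,R}\big|\widehat{\mathrm{TRE}}(R\mid D)-\mathrm{TRE}_\theta(R\mid D)\big|.
$$
The inner supremum covers all feasible paths with at most $m$ events and all removal sets. The estimator need not be of plug-in form.

### 4.1 Model Learning

Let $X=(X_0,\dots,X_p)^\top$, and define
$$
G=\mathbb E\int_0^1XX^\top dt,\qquad b_e=\mathbb E\int_0^1X\,dN_e=G\theta_e.
$$
We combine median-of-means estimation with a residual criterion in the style of Candès and Tao (2007).

Form $J=\lceil\log_2(2(p+1)^2)\rceil$ disjoint groups of $\lfloor n/J\rfloor$ paths. Estimate each entry of $G$ and $b_e$ by the median of its group averages. Let $\hat\theta_e$ minimize $\|\hat G\vartheta-\hat b_e\|_\infty$ over vectors $\vartheta$ with entries in $\{0\}\cup[a,1]$ and at most $s$ nonzero excitation coefficients.

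Report the scores under $\hat\theta$. If $n<J$, or if a path is infeasible under $\hat\theta$, report zero.

**Lemma 2.** *For $\theta\in\Theta_0$, we have $\max_k\mathbb EN_k(1)^4\le C$. Moreover, $\|v\|_\infty^2\le Cv^\top Gv$ whenever $v$ has at most $2s+1$ nonzero entries.*

*Proof.* Each intensity is at most $1+\bar\psi\sum N_{k'}$, where the sum has at most $s$ terms. Also $(2+x)^4-(1+x)^4\le15(1+x)^3$ for $x\ge0$. By Hölder's inequality, $M(t)=\max_k\mathbb E(1+N_k(t))^4$ satisfies
$$
M(t)\le1+15(1+s\bar\psi)\int_0^tM(u)\,du.
$$
The same inequality holds for the process stopped at any finite total count. Gronwall's lemma for the stopped process and monotone convergence prove the first claim.

Put $U(N)=\|v^\top X\|_{L^2[0,1]}$, so that $\mathbb EU^2=v^\top Gv$. Relative to independent unit-rate Poisson processes, a path has density
$$
\prod_i\lambda_{e_i}(t_i)\,\exp\Big(\sum_k\int_0^1(1-\lambda_k)\,dt\Big),
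$$
where $\lambda_k=1$ for firm-initiated types.

Inserting an event $(u,k)$ multiplies this density by at least $\lambda_k(u)\exp(-s)$. Indeed, no intensity decreases, and the total integrated intensity increases by at most $\sum_e\alpha_{ke}\le s$.

Under the Poisson reference law, Mecke's formula states that $\mathbb E[N_k(1)F(N)]=\int_0^1\mathbb EF(N\cup\{(u,k)\})\,du$ for $F\ge0$. Applying it to $U$ times the density gives, under $\theta$,
$$
\exp(s)\,\mathbb E[N_k(1)U]\ge\mathbb E\int_0^{1/2}\lambda_k(u)\,U(N\cup\{(u,k)\})\,du .
$$
For $u\le1/2$, the triangle inequality gives $U(N\cup\{(u,k)\})\ge|v_k|\,\|\psi\|_{L^2[0,1/2]}-U(N)$. Since $\mathbb EN_k(1/2)\ge a$,
$$
a\|\psi\|_{L^2[0,1/2]}|v_k|\le\mathbb E\Big[U\Big(\exp(s)N_k(1)+\int_0^1\lambda_k\,dt\Big)\Big]\le C(\mathbb EU^2)^{1/2}.
$$
This bounds $v_k$ for $k\ge1$. Finally, $|v_0|\le\mathbb EU+\bar\psi\sum_{k\ge1}|v_k|\,\mathbb EN_k(1)$, and this sum has at most $2s+1$ nonzero terms. $\square$

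### 4.2 Rates of Convergence

**Theorem 2.** *In both cases $(\Theta,\gamma)$, the estimator above satisfies, for all $n,p,m$ and $\theta\in\Theta$,*
$$
\mathbb E_\theta\sup_{D,R}|\widehat{\mathrm{DRE}}-\mathrm{DRE}_\theta|\le C\sqrt{\frac{\log p}n},\qquad
\mathbb E_\theta\sup_{D,R}|\widehat{\mathrm{TRE}}-\mathrm{TRE}_\theta|\le C\min\Big\{1,\ m^\gamma\sqrt{\frac{\log p}n}\Big\}.
$$

*Proof.* All scores lie in $[0,1]$, so we may assume $n\ge J$. By Lemma 2, every group average has variance at most $\tau^2=CJ/n$. A median errs by more than $t\tau$ only if at least half of the group averages do. For $t\ge1$, Chebyshev's inequality bounds this probability by $(2/t)^J$.

Let $\Delta$ be the largest error among the at most $2^J$ entries of $\hat G$ and the $\hat b_e$. Then $\mathbb P(\Delta>t\tau)\le(4/t)^J$, so $\mathbb E\Delta\le8\tau$.

Every candidate $\vartheta$ has $\|\vartheta\|_1\le s+1$, and $\theta_e$ is a candidate. Thus $v=\hat\theta_e-\theta_e$ satisfies $\|Gv\|_\infty\le2(s+2)\Delta$. Since $v^\top Gv\le(2s+1)\|v\|_\infty\|Gv\|_\infty$, Lemma 2 yields
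$$
\|\hat\theta-\theta\|_\infty\le C\Delta.
$$

Put $\delta=\|\hat\theta-\theta\|_\infty/a$. If $\delta\ge1$, every score errs by at most $\delta$. If $\delta<1$, the zero entries agree and Theorem 1 applies with this $\delta$, taking $B=\bar\psi/a$ on $\Theta_+$. Taking expectations completes the proof. $\square$

## 5 Lower Bounds

This section shows that the powers of $m$ in Theorem 2 cannot be reduced. The kernel $\psi_*$ below is constructed in Section 5.2 and does not depend on $n,p,m$.

**Theorem 3.** *In both cases $(\Theta,\gamma)$, the following hold for all $n\ge1$.*

*(i) (Fixed $p$, one path.) Let $\psi=\psi_*$, $p\ge12$ and $m\ge C$. There is a path $D$ with at most $m$ events, and a set $R$ consisting of all its events of one firm-initiated type, such that*
$$
\inf_{\widehat{\mathrm{TRE}}}\sup_{\theta}\mathbb E_\theta\big|\widehat{\mathrm{TRE}}-\mathrm{TRE}_\theta(R\mid D)\big|\ge c\min\{1,m^\gamma/\sqrt n\}.
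$$
*The supremum is over those $\theta\in\Theta$ under which $D$ is feasible.*

*(ii) (Diverging $p$.) Let $\psi=\psi_*$, $p\ge12$ and $m\ge C\log^2p$. Then*
$$
\mathcal R_{n,p,m}(\Theta)\ge c\min\{1,m^\gamma\sqrt{\log p/n}\}.
$$

*(iii) (Usual kernels.) Let $\psi$ have a positive right limit at zero, and let $m,p\ge C$. Then*
$$
\mathcal R_{n,p,m}(\Theta)\ge c\min\big\{1,\ \min(m^\gamma,p^{1/3})/\sqrt n\big\}.
$$

Part (iii) covers the box, exponential and half-Gaussian kernels suggested by Tao et al. (2023).

In all constructions, customer-initiated types have a common baseline $\mu$. We take $\mu=1$ for $\Theta_+$ and $\mu=0$ for $\Theta_0$. Each such type also has its own firm-initiated *driver*, which excites it with coefficient one and never occurs on a scored path. This ensures $\mathbb EN_e(1/2)\ge\Psi\ge a$. Unused types are isolated and firm-initiated.

We will compare models that differ only by exchanging the coefficients $(1+\delta)/4$ and $(1-\delta)/4$ in at most three intensities. For $\delta\le1/3$, these intensities satisfy $|\lambda_e-\lambda'_e|\le3\delta\lambda'_e$. The density formula and Lemma 2 then give, for the laws of the training data,
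$$
\mathrm{KL}(\mathbb P_\theta\,\|\,\mathbb P_{\theta'})\le n\sum_e\mathbb E_\theta\int_0^1\frac{(\lambda_e-\lambda_e')^2}{\lambda'_e}\,dt\le Cn\delta^2, \tag{4}
$$
with the convention $0/0=0$.

### 5.1 A Random Walk Inside a Path

Fix an integer $K\ge1$, a height $\psi_0>0$, and $0<\delta\le1/(600K)$. Put
$$
L=2K^2,\qquad w=\max\{1,\lceil2\mu L/\psi_0\rceil\}.
$$
A *cell* is an integer pair $v=(\ell,z)$ with $0\le\ell\le L$, $|z|\le\min(K,\ell)$, and $\ell+z$ even. We call $\ell$ its layer. There are at most $6K^3$ cells. A cell is *interior* if $\ell<L$ and $|z|<K$, and *terminal* otherwise.

Each cell holds $w$ events. They are customer-initiated in interior cells and firm-initiated in terminal cells. The removal set $R$ consists of the events in cells with $z=K$.

Given signs $x_v=\pm1$ on the interior cells, suppose that each event in $v=(\ell,z)$ assigns weight $\psi_0(1\pm\delta x_v)/4$ to each event in $(\ell+1,z\pm1)$, and weight zero to all other events. The ancestral chain then moves to these two cells with probabilities $\beta(1\pm\delta x_v)/2$, where
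$$
\beta=\frac{w\psi_0}{w\psi_0+2\mu},\qquad\beta^L\ge\exp(-1).
$$
Let $f(x)$ be the probability of reaching $R$ from cell $(0,0)$.

**Lemma 3.** *There are numbers $f_0$ and $g_v$, independent of $x$, such that*
$$
\sum_vg_v\ge\frac K{11},\qquad\Big|f(x)-f_0-\delta\sum_vg_vx_v\Big|\le2K^2\delta^2.
$$

*Proof.* Let $S_t=\xi_1+\dots+\xi_t$ be a simple symmetric random walk, and let $\tau$ be its hitting time of $\{-K,K\}$. Put
$$
H=\beta^\tau\mathbf 1\{\tau\le L,\ S_\tau=K\},\qquad f_0=\mathbb EH.
$$
Since $\mathbb E\tau=K^2$, Markov's inequality and symmetry give $f_0\ge\exp(-1)/4\ge1/11$.

For $1\le t\le L$, set $\eta_t=x_{(t-1,S_{t-1})}\xi_t$ if $t\le\tau$, and $\eta_t=\xi_t$ otherwise. The multipliers are predictable, so the $\eta_t$ are independent uniform signs. Summing over trajectories gives
$$
f(x)=\mathbb E\Big[H\prod_{t=1}^L(1+\delta\eta_t)\Big],
$$
because the factors after time $\tau$ have conditional mean one.

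Expand the product. By orthogonality, its terms of degree at least two have squared $L^2$ norm $(1+\delta^2)^L-1-L\delta^2\le(L\delta^2)^2$. As $0\le H\le1$, they contribute at most $L\delta^2$ in absolute value.

The linear term contributes $\delta\sum_vg_vx_v$, where
$$
g_{(\ell,z)}=\mathbb E[H\xi_{\ell+1}\mathbf 1\{S_\ell=z,\ \tau>\ell\}].
$$
Finally, $\sum_vg_v=\mathbb E[HS_\tau]=Kf_0$. $\square$

### 5.2 A Fixed Kernel

For $u_K>0$, put $h_K=u_K/(8K)$ and
$$
I_K=(u_K-2h_K,\,u_K+2h_K],\qquad \tilde I_K=(h_K,\,(2K^2+2)u_K].
$$
Choose $u_1,u_2,\dots$ decreasing to zero so fast that the $\tilde I_K$ are disjoint subsets of $(0,1/4]$. Let $\psi_*$ be the indicator of $\bigcup_KI_K\cup(1/4,t_*]$, with $t_*$ chosen to make the integral one. On $\tilde I_K$, this kernel is the indicator of $I_K$. We take $\psi_0=1$.

*Proof of Theorem 3(i) and (ii).*

*The models.* A *module* has customer-initiated types $A_0,A_1,A_2$ and firm-initiated types $F_0,F_1,F_2,F_*$, with indices taken modulo three. It has a sign $x=\pm1$. Type $A_r$ is excited by $A_{r+1},F_{r+1},F_*$ with coefficient $(1+\delta x)/4$, and by $A_{r-1},F_{r-1}$ with coefficient $(1-\delta x)/4$.

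Take $M=2^d$ modules and a complete binary tree of customer-initiated types of depth $d$, rooted at conversion. Each internal node is excited by its two children. Leaf $g$ is excited by type $A_0$ of module $g$. All these coefficients equal one. Including drivers, there are $14M-2$ types and all degrees are at most six. The model therefore belongs to $\Theta$ if $14M-2\le p$.

*The paths.* To build $D_g$, use the types of module $g$. Interior cells $(\ell,z)$ receive type $A_z$, cells with $z=K$ receive $F_*$, and the remaining terminal cells receive $F_z$.

Write $u=u_K$ and $h=h_K$, and fix $t_0=(L+1)u$. Place the events of cell $(\ell,z)$ at distinct times within $h/4$ of $t_0-\ell u+zh$.

Next place the tree types from leaf $g$ to the root, at distinct times within $h/4$ of $t_0+u,\dots,t_0+(d+1)u$ respectively. Use one event for the root and $d$ events for each other type on this branch. The path has at most $6K^3w+d^2+1$ events.

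Regard the leaf events as occupying an extra cell $(-1,0)$. The lag between events of cells $(\ell,z)$ and $(\ell',z')$ is within $h/2$ of $(\ell'-\ell)u+(z-z')h$, and $|z-z'|h+h/2\le5u/16$. For distinct cells, the absolute lag thus lies in $\tilde I_K$. There are three cases:

- Within a layer, it lies in $[3h/2,5u/16]$, outside $I_K$.
- Across two or more layers, it is at least $27u/16$, outside $I_K$.
- Across adjacent layers, $z-z'$ is odd or zero, and the lag is in $I_K$ exactly when $|z-z'|\le1$.

No type excites itself, so there are no weights within a cell. The weights are therefore those of Section 5.1, with every $x_v$ equal to the sign of module $g$.

From the conversion, the chain reaches cell $(0,0)$ with probability
$$
\rho=\Big(\frac d{d+\mu}\Big)^d\frac w{w+\mu}\ge\frac16,
$$
where the first factor is one if $d=0$. By Lemma 3, changing the sign of module $g$ changes the TRE of $D_g$ by at least
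$$
\rho\,(2\delta K/11-4K^2\delta^2)\ge\delta K/40. \tag{5}
$$

*Testing.* Let $\theta^0$ have all signs negative, and let $\theta^g$ have only the sign of module $g$ positive. By (5), any two of these $M+1$ models differ by at least $\delta K/40$ on one of $D_1,\dots,D_M$.

We use the following consequence of Theorems 2.2 and 2.5 in Tsybakov (2009). If $\mathrm{KL}(\mathbb P_g\|\mathbb P_0)\le\log(M+1)/32$ for all $g$, then every test among $\mathbb P_0,\dots,\mathbb P_M$ has maximal error probability at least an absolute positive constant. By (4), this applies with
$$
\delta=c\min\{K^{-1},\sqrt{\log(M+1)/n}\}.
$$
Score estimates that all err by less than $\delta K/80$ would identify the model. Hence the risk is at least $c\delta K$.

Choose the largest $K$ with $6K^3w\le m/2$. Since $w=4K^2$ for $\Theta_+$ and $w=1$ for $\Theta_0$, we have $K\ge cm^\gamma$.

For (i), take $d=0$, which uses twelve types and one path. For (ii), take the largest $d$ with $14\cdot2^d-2\le p$. Then $\log(M+1)\ge c\log p$, and the condition on $m$ ensures $d^2+1\le m/2$. $\square$

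### 5.3 The Usual Kernels

Here the event types, rather than the timestamps, separate the cells.

*Proof of Theorem 3(iii).* Put $\psi_0=\psi(0+)$. Give each terminal cell one firm-initiated type, and each interior cell $v$ two customer-initiated types $(v,+1)$ and $(v,-1)$.

The models are indexed by sign vectors $\omega=(\omega_v)$. For $v=(\ell,z)$, type $(v,\zeta)$ is excited by each type of cell $(\ell+1,z\pm1)$ with coefficient $(1\pm\delta\zeta\omega_v)/4$. Conversion is excited by both types of cell $(0,0)$ with coefficient one. Including drivers, there are at most $24K^3+2$ types, and all degrees are at most five.

Choose the largest $K$ with $24K^3+2\le p$ and $6K^3w+1\le m$. Then all these models belong to $\Theta$, and $K\ge c\min(m^\gamma,p^{1/3})$.

For a sign vector $\zeta$, form $D_\zeta$ by using type $(v,\zeta_v)$ in each interior cell $v$. Place the layers in the time order $L,L-1,\dots,0$, followed by the conversion, all within a short interval. As this interval shrinks, the TRE under $\omega$ tends to $\rho f(\zeta\omega)$. Here the product is entrywise and $\rho=w\psi_0/(w\psi_0+\mu)\in[1/2,1]$.

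There are finitely many pairs $(\zeta,\omega)$. We can therefore fix the interval so that every score is within $K^2\delta^2$ of its limit.

Let $\Lambda(\omega,\omega')$ be the largest difference between the scores of the two models on the paths $D_\zeta$. Choose $\zeta$ so that $\zeta_v\omega_vg_v=|g_v|$ for all $v$. Lemma 3 then gives
$$
\Lambda(\omega,\omega')\ge\delta\sum_{v:\,\omega_v\ne\omega'_v}|g_v|-6K^2\delta^2. \tag{6}
$$

We finish with Assouad's argument. Given any estimator, let $\hat\omega$ be a model whose scores are closest to the estimates in maximum norm over these paths. The estimator's loss is at least $\Lambda(\omega,\hat\omega)/2$.

Take $\delta=c\min\{K^{-1},n^{-1/2}\}$. By (4) and Pinsker's inequality, flipping one coordinate of $\omega$ changes the law of the data by at most $1/2$ in total variation. For uniform $\omega$, we thus have $\mathbb P(\hat\omega_v\ne\omega_v)\ge1/4$ for every $v$. Now (6) yields
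$$
\mathbb E\Lambda(\omega,\hat\omega)\ge\delta K/44-6K^2\delta^2\ge\delta K/80.\qquad\square
$$

### 5.4 Remarks on the Conditions

*The dependence on $B$ is also sharp.* In Section 5.2, take $d=0$ and $\mu=1/B$, for any $B>0$. The condition of Theorem 1(iii) holds, and $\rho\ge1/2$, so (5) remains valid. The logarithms of the two parameters differ by at most $3\delta$. The path has at most $6K^3(1+4K^2/B)+1$ events. We can therefore take $K$ of order
$$
\min\{m^{1/3},(Bm)^{1/5}\}
$$
whenever this quantity exceeds an absolute constant. In that range, parts (ii) and (iii) of Theorem 1 together give the exact order of the worst-case amplification of small relative errors.

*Separation from zero is necessary.* Suppose $\psi_0=\psi(0+)>0$. Take $p=2$, $\mu_1=1$ and $\alpha_{21}\in\{0,\delta\}$, and place $m-1$ firm-initiated events just before a conversion. Both scores equal zero in the first model. In the second, they approach $(m-1)\delta\psi_0/(1+(m-1)\delta\psi_0)$. The divergence between the two laws is at most $Cn\delta^2$. Without a lower bound on nonzero coefficients, the risk of either score is therefore at least $c\min\{1,m/\sqrt n\}$.

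## 6 Conclusion

On sparse models with separated coefficients, the direct removal effect can be estimated with no loss from the path length. For the total removal effect, the worst-case loss over paths and kernels is a factor $m^{1/5}$ with positive baselines and $m^{1/3}$ when baselines may vanish. No change of estimator removes these factors.

The extremal paths are engineered bursts, and we do not claim that typical customers produce them. The constant $27$ is not optimized, so the cube-root bound is numerically smaller at ordinary path lengths. We have not determined the rate for a prescribed usual kernel with $p$ fixed, or whether the factor $\sqrt{\log p}$ belongs in Theorem 3(iii).

## References

Braverman, M., Garg, S. and Zamir, O. (2021), 'Tight space complexity of the coin problem', ECCC Report TR21-083.

Candès, E. and Tao, T. (2007), 'The Dantzig selector: statistical estimation when $p$ is much larger than $n$', *Annals of Statistics* **35**, 2313–2351.

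Hawkes, A. G. and Oakes, D. (1974), 'A cluster process representation of a self-exciting process', *Journal of Applied Probability* **11**, 493–503.

Kornberg, P. W. and Xu, K. S. (2026), 'Credit attribution in timestamped soccer networks using multivariate Hawkes processes', arXiv:2610.12775.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V. and Dokmanić, I. (2026), 'On minimal observation time for recovering latent Hawkes networks', arXiv:2605.08400.

O'Cinneide, C. A. (1993), 'Entrywise perturbation theory and error analysis for Markov chains', *Numerische Mathematik* **65**, 109–120.

Paterson, M., Peres, Y., Thorup, M., Winkler, P. and Zwick, U. (2009), 'Maximum overhang', *American Mathematical Monthly* **116**, 763–787.

Tao, J., Chen, Q., Snyder Jr., J. W., Kumar, A. S., Meisami, A. and Xue, L. (2023), 'A graphical point process framework for understanding removal effects in multi-touch attribution', arXiv:2302.06075.

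Thiede, E., Van Koten, B. and Weare, J. (2015), 'Sharp entrywise perturbation bounds for Markov chains', *SIAM Journal on Matrix Analysis and Applications* **36**, 917–941.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, Springer.

Zhang, W. et al. (2018), 'Who started it? Identifying root sources in textual conversation threads', arXiv:1809.03648.
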